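# Efficient Shuffle Privacy for a Random Population: Non-Universality and a Sharp Threshold for δ Under SXDH

Claude

*Autonomous unpublished manuscript*

***Abstract*—If the users are known in advance and one-way functions exist, one round of shuffling can efficiently emulate every efficient differentially private curator. We show that this universality is lost when participation is random. Assuming SXDH, a standard hardness assumption for pairing groups, we give a testing problem about pairs of records that a curator solves with a constant number of samples. No polynomial-time shuffle protocol with constant ε and negligible δ beats guessing on it, for any polynomial number of users. It suffices that users are absent independently with inverse-polynomial probability. The bound allows computational privacy, trusted non-adaptive dummies and polynomially many rounds, provided that each round has its own pool of users and users hold no pre-distributed secrets. For one-round protocols with a common randomizer we locate the transition up to constants. For a binomial or Poisson population with mean $n$ and standard deviation $\sigma\ge\log^2 n$, the problem requires $\delta=\Omega(\sigma/n^2)$, while $\delta=O(\sigma/n^2)$ suffices to emulate, with small constant error, any efficient ε-private algorithm on a constant number of samples. Finally, assuming one-way functions, adaptive dummies restore efficient universality for every population.**

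***Index Terms*—Differential privacy, shuffle privacy, random population, computational lower bounds, dummy messages.**

## I. Introduction

Differential privacy is most accurate when a curator holds the data, and easiest to trust when every user randomizes locally. The shuffle model [2], [3], [4] lies between the two: users encode their records into messages, and the server sees these only as an anonymous multiset. Bitansky, Erabelli, Garg and Ishai [5] recently proved that this model retains essentially all of the curator's power. Given one-way functions, their protocol runs in polynomial time whenever the curator does.

That result presumes that a known set of users shows up. Wang et al. [1] pointed out that in mobile and edge computing the number $N$ of participants is random, often binomial or Poisson. They showed that privacy amplification and accurate summation survive this randomness. Since such an $N$ deviates from its mean $n$ by a vanishing fraction, one may hope that everything else survives too. Two routes suggest themselves.

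a) *Stronger Cryptography:* Robust encodings [6], [7] ensure that, when users are missing, the server learns only the outputs obtained by filling the vacancies with inputs of its choice. These outputs, taken together, need not be private.

b) *A Small Committee:* An algorithm that needs few samples could be run by a few self-selected users. If a seat stays empty, the server can take it and attack the other members. This gives $\delta$ of order $1/n$, which is no better than publishing a few records.

We prove that, under SXDH, no efficient protocol restores universality in this model, and we determine how large $\delta$ must be. The lower bounds allow $\epsilon$ logarithmic in the security parameter, and the protocols are computationally private. Our results are as follows.

I. *Non-universality.* Under SXDH, a constant-sample testing problem defeats every efficient protocol with negligible $\delta$, as soon as users are absent independently with inverse-polynomial probability (Theorem 1). This covers user-specific randomizers and many rounds with disjoint pools of users, without pre-distributed secrets.

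II. *A sharp threshold.* For one round and a common randomizer, and under SXDH, the least $\delta$ at which this problem is efficiently solvable is $\Theta(\sigma/n^2)$ (Theorems 2 and 4). This holds for binomial, Poisson and other regular populations of spread $\sigma\ge\log^2n$. For a Poisson population the threshold is $\Theta(n^{-3/2})$.

III. *Every size distribution.* Under SXDH, with uniformly chosen participants, a common randomizer and negligible $\delta$, an efficient one-round protocol solves the problem for essentially only one value of $N$ (Theorem 3).

IV. *A separation between dummy methods.* All these lower bounds allow non-adaptive dummies. In contrast, given one-way functions, the adaptive dummies of [1] let every efficient private curator be emulated in one round (Theorem 5).

The lower bounds move from data in which no pair of records matches to data in which half the pairs match, in steps of two kinds. The protocol cannot notice steps of the first kind because it is efficient. A step of the second kind changes only the correlation between a vector held by one user and a vector held by others. If the protocol noticed it, a server that sees a slightly smaller population could impersonate those others and test the first user's record. The matching protocol seats a committee on the pivotal edges of a critical percolation, where a seat is rarely empty.

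Section II discusses earlier work and Section III fixes the model. Section IV proves the lower bounds, Section V gives the matching protocol, and Section VI treats dummies. Section VII concludes.

## II. Related Works

### A. The Power of the Shuffle Model

The universality theorem of [5] builds on the additive randomized encodings of Halevi et al. [6]. Known exponential separations between the multi-message shuffle model and the central model need extra restrictions. Some bound the number of messages per user [8], [9]. Others require privacy when only a constant fraction of the intended users take part [10], [11]. A Poisson population falls that low with exponentially small probability, so the latter bounds do not apply to it. We restrict only the running time, and require privacy only under the given population distribution.

### B. Random Participation and Dummies

Random participation has mostly been studied through amplification bounds [1], [12]. Feldman, McMillan and Talwar [13] use dummies to hide random batch sizes. These works analyze particular mechanisms, whereas we ask which tasks any efficient protocol can perform.

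### C. Sources of the Techniques

Completing a partial aggregate with chosen inputs is the residual-function attack [6], [14]. Deriving hardness of differential privacy from tracing is due to Dwork et al. [15], and a pairing-based version appears in [16]. Those results concern a curator who must answer many queries, while our task is one bit that a curator computes easily.

Lemma 1 is a standard subspace argument from dual system encryption [17], [18]. Lemma 3 adapts to efficient attackers the idea of McGregor et al. [19] that private transcripts cannot correlate with an inner product. The caps in Lemma 4 are a variant of the capped sum of [6]. To our knowledge, the lower bounds and the percolation protocol are new.

## III. Preliminaries

The security parameter is $\lambda$, and *efficient* means probabilistic polynomial time in $\lambda$. Attackers are polynomial-size circuits, so they may depend on any fixed data. We write $\mathrm{negl}$ for a negligible function of $\lambda$. Logarithms are natural. Table I collects the main symbols.

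TABLE I
MAIN SYMBOLS

| Symbol | Meaning |
|---|---|
| $n'$ | Number of potential users, polynomial in $\lambda$ |
| $M$, $N$ | The random set of participants, and its size |
| $P_N$ | Distribution of $N$ |
| $n$, $\sigma$ | Center and scale of $P_N$ |
| $m$ | Number of samples used by a central algorithm |

### A. Shuffle Privacy With Random Population

Each potential user holds a record, and $M$ is independent of the records. A protocol may use a public setup string. In a round, the server broadcasts a message. Each participant then computes any number of messages from its record, the broadcast, the setup and fresh private coins. A trusted party may add *non-adaptive dummies*, which are arbitrary messages computed from the broadcast, the setup and fresh private coins. The server receives the multiset of all messages.

With several rounds, the users are divided into disjoint pools, one per round, and participation in different pools is independent. A protocol is *anonymous* if all users run the same randomizer, as in [1]. The server's *view* consists of the setup, its own coins and the multisets it receives.

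The next definition is [1, Definition 5], relaxed to computationally bounded attackers in the manner of [20]. The relaxation only strengthens the lower bounds.

*Definition 1 (Privacy).* A protocol is $(\epsilon,\delta)$-private if for every polynomial $s$ there is a negligible $\nu$ such that the following holds. For every user $i$, all datasets $x,x'$ differing only in record $i$, and every circuit $D$ of size at most $s(\lambda)$,

$$\Pr[D(\mathrm{View}(x))=1\mid i\in M]\le e^\epsilon\Pr[D(\mathrm{View}(x'))=1\mid i\in M]+\delta+\nu(\lambda).$$

*Security Assumptions:* Everyone follows the protocol, nobody colludes with the server, and the server is not told $M$.

### B. Population Distributions

*Definition 2.* A population is *$L$-tolerant*, for $L\ge1$, if $\Pr[M=S\setminus\{j\}]\ge\Pr[M=S]/L$ for all $S$ and $j\in S$. It is *exchangeable* if $M$ is uniform given $N$. It is *regular*, with integer center $n\to\infty$ and scale $\sigma$, if it is exchangeable, $\log^2n\le\sigma\le n/\log^2n$, and for every constant $c>0$:

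- (R1) $\mathbb E\exp(c|N-n|/\sigma)=O(1)$;
- (R2) $P_N(k)=O(P_N(k-u))$ whenever $|k-n|\le c\sigma$ and $0\le u\le\sigma$.

Independent participation with rates at most $1-1/L$ is $L$-tolerant. By a Poisson population we mean the exchangeable one with $N\sim Poisson(n)$ conditioned on $N\le n'$, where $n'\ge2n$. It is $n$-tolerant.

Binomial and Poisson populations with standard deviation $\sigma\ge\log^2n$ are regular. Their moment generating functions give (R1). Condition (R2) holds because $P_N(k)/P_N(k-1)=1+O(1/\sigma)$ for $k=n+O(\sigma)$.

### C. Cryptographic Tools

Fix a family of efficient groups $G_1,G_2,G_T$ of prime order $p=2^{\Theta(\lambda)}$ with an efficient non-degenerate pairing $G_1\times G_2\to G_T$. Write $[x]_i$ for a fixed generator of $G_i$ raised entrywise to $x$. The *SXDH assumption* says that, for $i=1,2$ and uniform $u,w,z\in\mathbb F_p$, the triples $([u]_i,[w]_i,[uw]_i)$ and $([u]_i,[w]_i,[uw+z]_i)$ are indistinguishable. It implies that one-way functions exist.

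Our protocols use three known results.

*Fact 1 (Secure sums [21]).* Suppose at most $n'$ users each split an element of an explicit finite abelian group into a sufficient polynomial number of uniform additive shares. The shuffled shares determine the sum, and inputs with equal sums give multisets at negligible statistical distance.

*Fact 2 (Yao's secret sharing, see [22]).* Assume one-way functions. Given a polynomial-size monotone circuit, a secret can be efficiently split into one share per input variable. The shares of a satisfying set of variables efficiently reconstruct the secret. The shares of any other set are indistinguishable from shares of zero.

*Fact 3 (Additive randomized encodings [5]).* Assume one-way functions. Every efficient function $f(z_1,\dots,z_k)$ has efficient encoders $\mathrm{Enc}_1,\dots,\mathrm{Enc}_k$ into an explicit finite abelian group with two properties. The sum $\sum_j\mathrm{Enc}_j(z_j)$ efficiently decodes to $f(z)$ except with negligible probability. The sum is also indistinguishable from the output of an efficient simulator given only $f(z)$.

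We apply Fact 3 to randomized algorithms by including the coins in $z_1$.

## IV. Limits of the Shuffle Model With Random Population

We first define the hard problem and prove three lemmas. We then treat tolerant, regular and arbitrary exchangeable populations in turn.

### A. Problem Formulation

A record is either a *left* record $[x]_1$ or a *right* record $[y]_2$, with $x,y\in\mathbb F_p^7$. Two records *match* if they are on opposite sides and $\langle x,y\rangle=0$. Seven pairings decide this.

We generate datasets from a uniform matrix $B\in GL_7(\mathbb F_p)$, common to all users and not given to the protocol. A *pattern* is a subset of $\{1,\dots,7\}$. A user with pattern $I$ draws an independent uniform coefficient vector $z$ supported on $I$. Its record is $[Bz]_1$ if it is a left user and $[B^{-\top}z]_2$ if it is a right user. Thus two opposite records match exactly when their coefficient vectors are orthogonal.

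In the following two distributions, each user's side is an independent fair coin.

- $\mathcal D_0$: left users have pattern $\{1,3\}$ and right users have pattern $\{2,3\}$.
- $\mathcal D_1$: left users have pattern $\{1\}$ and right users have pattern $\{2,3\}$.

The *advantage* of a protocol is the absolute difference between its probabilities of outputting 1 under $\mathcal D_1$ and under $\mathcal D_0$.

Two records match with probability at most $1/p$ under $\mathcal D_0$, and with probability $1/2$ under $\mathcal D_1$. A curator can pair up its samples, apply randomized response to each pair's match bit, and threshold the total. With a constant number of samples, this is 1-differentially private and has advantage $0.99$.

### B. Reduction to Hidden Orthogonality

*Lemma 1.* Assume SXDH, and fix all sides and patterns. Let $c\ne c'$ be coordinates such that each pattern on one side contains both or neither. Take a user on the other side whose pattern contains $c$ but not $c'$. Adding $c'$ to this pattern changes the dataset indistinguishably.

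*Proof.* By symmetry let the user be left. We are given $[u]_1,[w]_1,[uw+z]_1$, where $z$ is zero or uniform. Draw a uniform invertible $B_0$, and implicitly set $B=B_0E$ with $E=I+ue_{c'}e_c^\top$. Then $B$ is uniform and $[B]_1$ is computable, so all other left records can be sampled. For the chosen user, draw $x$ uniformly on its pattern minus $c$, and output

$$[Bx+wB_0e_c+(uw+z)B_0e_{c'}]_1=[B(x+we_c+ze_{c'})]_1 .$$

This has the old pattern if $z=0$ and the new one if $z$ is uniform.

For a right user, draw $y$ uniformly on its pattern and output $[B_0^{-\top}y]_2=[B^{-\top}E^\top y]_2$. By hypothesis $E^\top$ permutes the vectors supported on that pattern, so this record has the correct distribution. □

Read backwards, the lemma removes a coordinate. Used twice, it replaces $c$ by $c'$.

Below, $r$ and $v$ are uniform *nonzero* vectors in $\mathbb F_p^3$. For a function $F(r,v)$, put

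$$\partial F=\mathbb E_r\big[\mathbb E_{v\perp r}F(r,v)-\mathbb E_vF(r,v)\big].$$

This compares a uniform orthogonal pair with an independent pair. It is therefore symmetric in the roles of $r$ and $v$, and it vanishes if $F$ ignores either argument.

Fix the sides, and give each right user a *label* in $\{1,\dots,K\}$, with $K$ polynomial. For a left user $a$ and a label $b$, let $X_{a,b}(r,v)$ be the random dataset whose coefficient vectors are given by Table II.

TABLE II
COEFFICIENT VECTORS IN $X_{a,b}(r,v)$

| User | Pattern on coordinates 1–4 | Coordinates 5–7 |
|---|---|---|
| Left, index $<a$ | $\{1\}$ | $0$ |
| User $a$ | $\{1,4\}$ | $r$ |
| Left, index $>a$ | $\{1,3\}$ | $0$ |
| Right, label $<b$ | $\{2,3\}$ | $0$ |
| Right, label $b$ | $\{2,3\}$ | $yv$, with its own uniform $y\in\mathbb F_p$ |
| Right, label $>b$ | $\{2,3,4\}$ | $0$ |

*Lemma 2.* Assume SXDH. Let $\mathrm{acc}(\cdot)$ be the acceptance probability of a polynomial-size randomized circuit. For any fixed sides and labels,

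$$\mathrm{acc}(\mathcal D_1)-\mathrm{acc}(\mathcal D_0)=\sum_{a,b}\partial\,\mathrm{acc}(X_{a,b})\pm\mathrm{negl}.\tag{1}$$

*Proof.* Start from $\mathcal D_0$. Throughout, coordinate 1 lies in every left pattern and in no right pattern, and the reverse holds for coordinate 2. By Lemma 1, a coordinate other than these that is unused on one side may therefore be added to or removed from any pattern on the other side. Call this a free move.

Process the left users $a$ in increasing order as follows.

1. Add 4 to every right pattern (free).
2. Replace 3 by 4 for user $a$. Lemma 1 applies because every right pattern contains both.
3. For $b=1,\dots,K$:
   - (i) Add 5 for user $a$ (free).
   - (ii) Replace 4 by 5 for the users labeled $b$. Lemma 1 applies because $a$ has both and the other left users have neither.
   - (iii) Replace 5 by 6 for all users labeled $b$ at once.
   - (iv) Remove 6 from these users, and then 5 from $a$ (both free).
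4. Remove 4 from $a$. This is free because no right pattern still contains 4.

The process ends at $\mathcal D_1$. It has polynomially many steps, and all except those of type (iii) are indistinguishable.

In step (iii), only $a$ and the users labeled $b$ use coordinates 5–7. Replace $B$ by the identically distributed matrix $B\,\mathrm{diag}(I_4,C)$, with $C$ uniform in $GL_3(\mathbb F_p)$. Relative to $B$, the last three coefficients of $a$ become $r=xCe_1$, where $x$ is uniform. At a cost of $1/p$ we take $x\ne0$. The last three coefficients of a user labeled $b$ become $yv$, where $v=C^{-\top}e_1$ before the step and $v=C^{-\top}e_2$ after it.

The action $(r,v)\mapsto(Cr,C^{-\top}v)$ is transitive on pairs of nonzero vectors with a given inner product. So $(r,v)$ is a uniform non-orthogonal pair before the step and a uniform orthogonal pair after it. The former is within distance $1/p$ of an independent pair. Hence the step changes the acceptance probability by $\partial\,\mathrm{acc}(X_{a,b})\pm O(1/p)$. □

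### C. The Completion Test

Privacy bounds the terms of (1). Unlike the protocol, the attacker in Definition 1 may know $B$.

*Lemma 3.* Let a protocol be $(\epsilon,\delta)$-private with $\epsilon=O(\log\lambda)$. Fix the records of all users except $t$, and let the record of $t$ be a function of $r$. Let $V(r)$ be an initial segment of the view, conditioned on $t\in M$. Given polynomially many randomized circuits $H_j$ of polynomial size with outputs in $\{0,1\}$, define

$$\Phi(V,r)=\max_j\big|\mathbb E_{v\perp r}H_j(V,v)-\mathbb E_vH_j(V,v)\big|,$$

where the expectations include the coins of $H_j$. Then $\mathbb E\,\Phi(V(r),r)\le\delta+\mathrm{negl}$.

*Proof.* We first show that every $[0,1]$-valued function $h$ satisfies

$$\mathbb E_r\big|\mathbb E_{v\perp r}h(v)-\mathbb E_vh(v)\big|\le p^{-1/2}.\tag{2}$$

Averaging over scalar multiples, regard $h$ as a function on the points of the projective plane, and let $g=h-\mathbb Eh$. Each point lies on $p+1$ lines, each line has $p+1$ points, and two distinct points share exactly one line. So the incidence matrix $Q$ satisfies $Q^\top Q=pI+\mathbf 1\mathbf 1^\top$, and $\|Qg\|^2=p\|g\|^2$. The quantity inside the absolute value is $(Qg)(r)/(p+1)$. Its mean square is at most $p/(p+1)^2$, which proves (2).

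It follows that $\mathbb E_r\Phi(V,r)$ is negligible for every fixed $V$.

Now fix $r$ and an inverse polynomial $\eta$. A polynomial-size circuit can estimate $\Phi(V,r)$ by sampling, and so accept $V$ with probability within $\eta$ of $\Phi(V,r)$. Comparing $r$ with a fixed $r_0$ in Definition 1 gives

$$\mathbb E\,\Phi(V(r),r)\le e^\epsilon\,\mathbb E\,\Phi(V(r_0),r)+\delta+(1+e^\epsilon)\eta+\mathrm{negl}.$$

Average over $r$. The first term on the right becomes negligible, because $V(r_0)$ is independent of $r$ and $e^\epsilon$ is polynomial. As $\eta$ was arbitrary, the lemma follows. □

### D. Tolerant Populations and Many Rounds

The possibility that one user is missing already defeats every efficient protocol.

*Theorem 1.* Assume SXDH. Consider an efficient protocol, not necessarily anonymous, with polynomially many rounds, where each pool is $L$-tolerant for a polynomial $L$. If the protocol is $(\epsilon,\delta)$-private with $\epsilon=O(\log\lambda)$, its advantage is at most

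$$L\,n'^2\,\delta+\mathrm{negl}.$$

*Proof.* Fix the sides, and give each right user its own label. For each fixed set of participants the whole protocol is a polynomial-size circuit, so (1) applies. Average (1) over the participants. It suffices to bound each of its at most $n'^2$ terms by $L\delta+\mathrm{negl}$ in absolute value.

A term concerns two users. Let $t$ be the one in the earlier pool, breaking ties arbitrarily, and let $o$ be the other. By the symmetry of $\partial$, we may call the vector of $t$ by $r$ and that of $o$ by $v$. Fix $B$, all other random coefficients, and the participants of the rounds after that of $t$.

Let $V(r)$ be the view through the round of $t$, conditioned on $t\in M$, with the record of $o$ set to a fixed value. Executions in which $t$ or $o$ is absent contribute zero to $\partial$.

Suppose $o$ is in a later pool. Let $H(V,v)$ finish the protocol from $V$, using the record of $o$ determined by $v$. The term is at most $\mathbb E\,\Phi(V(r),r)$ in absolute value.

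Suppose instead that $o$ is in the same pool, and let $M_t$ be that pool's set of participants. Let $H(V,v)$ run the randomizer of $o$ on the record determined by $v$, add the messages to the last multiset of $V$, and finish the protocol. For $S\ni t,o$, applying $H$ to a view with participants $S\setminus\{o\}$ reproduces an execution with participants $S$, since the dummies do not depend on who takes part. The term is therefore at most

$$\sum_{S\ni t,o}\Pr[M_t=S]\;\mathbb E\big[\Phi\mid M_t=S\setminus\{o\}\big]\le L\;\mathbb E\,\Phi(V(r),r),$$

by tolerance and $\Phi\ge0$. Lemma 3 finishes both cases. □

### E. Binomial, Poisson and Other Regular Populations

When $N$ fluctuates by $\sigma$, the attacker can impersonate about $\sigma$ users at once. This reduces the number of terms in (1).

*Theorem 2.* Assume SXDH, and let the population be regular. For every constant $\beta>0$ there is a constant $c_\beta>0$ with the following property. Every efficient anonymous one-round protocol that is $(\epsilon,\delta)$-private, with $\epsilon=O(\log\lambda)$ and $\delta\le c_\beta\,\sigma/n^2$, has advantage at most $\beta+o(1)$.

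*Proof.* By (R1), choose a constant $c$ with $\Pr[|N-n|>c\sigma]\le\beta/2$. Let $L$ be the constant in (R2) for this $c$. Put $s=\lfloor\sigma\rfloor$ and $K=\lceil8n/s\rceil$, and label the right users independently and uniformly. A user's *type* is its side together with its label, if any. Each user has a given label with probability $\xi=1/(2K)$.

Let $\mathcal G$ be the event that $|N-n|\le c\sigma$ and each label is held by at most $s$ participants. Given such an $N$, the expected number of participants with a given label is at most $s/8$. The Chernoff bound gives

$$\Pr[\mathcal G^c]\le\beta/2+K2^{-s}=\beta/2+o(1).$$

Apply (1) for each choice of participants and types in $\mathcal G$, and average.

Fix $a$ and $b$. Only outcomes in which $a$ is a left participant contribute to the term $(a,b)$. Let $M'$ consist of the participants not labeled $b$, and let $U=N-|M'|$. For $0\le u\le s$, let $H_u(V,v)$ use $B$ to generate $u$ records with label $b$, add their messages to $V$, and run the server. By anonymity, applying $H_U$ to the view produced by $M'$ reproduces the execution on $M$.

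Let $\Pr'$ be the distribution of types conditioned on nobody being labeled $b$. For a set $S$ of size $k$ and types $\tau$ on $S$, exchangeability gives

$$\Pr[M'=S,\ \text{types on }S=\tau,\ U=u]=\frac{P_N(k+u)}{\binom{n'}{k}}\binom{k+u}{u}\xi^u(1-\xi)^k\,{\Pr}'[\tau].$$

On $\mathcal G$ we have $P_N(k+u)\le LP_N(k)$. Moreover,

$$\sum_{u\ge0}\binom{k+u}{u}\xi^u(1-\xi)^k=\frac1{1-\xi}\le2 .$$

So the total weight of $(S,\tau)$ within $\mathcal G$ is at most $2L\Pr[M=S]\Pr'[\tau]$. This is $2L$ times its weight in an ordinary execution whose types are drawn from $\Pr'$, independently of $M$.

In that execution, fix the types, $B$, and all coefficients except $r$, and apply Lemma 3 with $t=a$. The term $(a,b)$ is then at most $2L\Pr[a\in M](\delta+\mathrm{negl})$ in absolute value. Summing over $a$ and $b$ gives

$$2LK\,\mathbb E[N]\,\delta+\mathrm{negl}=O(Ln^2\delta/\sigma)+\mathrm{negl}.$$

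For small enough $c_\beta$ this is at most $\beta/2+o(1)$. □

### F. Arbitrary Size Distributions

A distribution with gaps in its support need not be tolerant. For negligible $\delta$, gaps do not help.

*Theorem 3.* Assume SXDH, and let the population be exchangeable. Consider an efficient anonymous one-round protocol that is $(O(\log\lambda),\mathrm{negl})$-private. If $1\le k'<k$ and $P_N(k')$ is at least an inverse polynomial, then the advantage conditioned on $N=k$ is negligible. Consequently, the overall advantage is at most $\max_kP_N(k)+o(1)$.

*Proof.* Fix the sides, give each right user its own label, and average (1) over uniform $k$-sets $M$. Consider the term of users $a$ and $b$. Only sets containing both contribute.

Given such an $M$, choose uniformly a subset $M'$ of size $k'$ that contains $a$ but not $b$. Then $M'$ is uniform among $\binom{n'-2}{k'-1}$ sets. Each of these sets $S$ satisfies

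$$\binom{n'-2}{k'-1}^{-1}\le n'^2\binom{n'}{k'}^{-1}\le\frac{n'^2}{P_N(k')}\Pr[M=S\mid a\in M],$$

where the last probability refers to the actual population.

Apart from $b$, each user in $M\setminus M'$ has one of four patterns. By anonymity, completing the view of $M'$ requires only $B$, $v$ and the four pattern counts. Take one circuit $H_j$ for each of the at most $(n'+1)^4$ count vectors, and give $b$ a fixed record in the actual execution. Lemma 3 bounds the term by $n'^2(\delta+\mathrm{negl})/P_N(k')$, which is negligible. This proves the first claim.

For the second, note that the sizes of probability below $1/(\lambda n')$ have total probability $O(1/\lambda)$, and size 0 gives no advantage. Among the remaining sizes, the first claim applies to all but the smallest. □

## V. A Multi-Message Protocol at the Threshold

We now show that Theorem 2 is tight. The server can simulate additional users, but it cannot remove real ones. We exploit this with sums that are revealed only when certain sets of users are small enough.

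### A. Locked Sums

Suppose each participant occupies some of polynomially many *cells*, chosen independently of its record. The *load* of a cell is its number of occupants. A *cap* $(c,\theta)$ is the statement that cell $c$ has load at most $\theta$.

There are polynomially many *slots*. Each has a polynomial-size monotone circuit over caps, and it is *open* if that circuit is satisfied. Participant $i$ holds a group element $w_{i,z}$ for each slot $z$.

*Lemma 4.* Assume one-way functions. There is an efficient anonymous one-round protocol in which the server learns all loads, and $\sum_iw_{i,z}$ for every open slot $z$, except with negligible probability. For fixed participants and occupancies, the view can be efficiently simulated, up to indistinguishability, from the sums of the open slots.

*Proof.* Let $q$ be a $\lambda$-bit prime. Participant $i$ draws a tag $\tau_i\in\mathbb F_q$ and sends it together with its list of cells. The tags are distinct except with negligible probability. All sums below are computed using Fact 1.

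For each slot $z$, participant $i$ draws a uniform pad $\rho_{i,z}$ and contributes $w_{i,z}+\rho_{i,z}$ to a sum. It shares the pad by Fact 2, with one share per cap.

Fix a cap $(c,\theta)$. Let $s_i$ be the concatenation of all shares of participant $i$ for this cap, written as a vector over $\mathbb F_q$, and put

$$y_i=(s_i,\tau_is_i,\dots,\tau_i^{n'-1}s_i).$$

By Vandermonde inversion, the tags and $y=\sum_iy_i$ determine every $s_i$.

The cap has $\theta+1$ sums, numbered $0,\dots,\theta$. Every participant adds $y_i$ to sum $\theta$. Each occupant $i$ of $c$ also draws a uniform vector $u_i$, and adds $\tau_i^ju_i$ to sum $j$ for every $j$.

If the load is at most $\theta$, the first $\theta$ sums determine all the $u_i$, and hence $y$. If the load exceeds $\theta$, the linear map from the $u_i$ to the $\theta+1$ sums is onto, so these sums are uniform and independent of $y$.

The server thus obtains exactly the shares of the true caps. For an open slot it reconstructs and subtracts the pads. For a closed slot, one participant's shares can be indistinguishably replaced by shares of zero, after which the padded sum is uniform. The resulting view depends on the $w_{i,z}$ only through the sums of the open slots. □

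### B. Committees From Critical Percolation

Let the population be regular, and set

$$W=n^4,\qquad \ell=\Big\lfloor\frac{n}{\sigma\log W}\Big\rfloor,\qquad\gamma=1-W^{-1/n}.$$

Consider the directed graph with a source, $\ell-1$ layers of $W$ vertices each, and a sink, with all edges between consecutive levels. A *path* runs from source to sink and has $\ell$ edges. Every edge is a cell, and every participant occupies it independently with probability $\gamma$. When $N=n$ an edge is empty with probability $1/W$, so the empty edges form a critical percolation.

A path is *light* if the total load of its edges is at most 1. If the total is 1, the occupant *owns* the path. The graph is *clean* if it has exactly one light path and that path has an owner.

Put $h=\ell\gamma/(1-\gamma)$, $\mu=hn/W$ and $Y=e^{|N-n|/\sigma}$. For large $n$ we have $1/(2\sigma)\le h\le2/\sigma$. The next lemma shows that empty paths are rarer than owned ones by a factor of order $\sigma/n$.

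*Lemma 5.* Fix the participants and one of them, $i$. For large $n$, the graph

- (a) has a light path with probability at most $2Y^2\mu$;
- (b) has a path owned by $i$ with probability at most $Y\mu/n$;
- (c) has an empty path with probability at most $2Y\mu\sigma/n$;
- (d) has two light paths with probability at most $4Y^4\mu/n$;
- (e) has two light paths, one owned by $i$, with probability at most $2Y^3\mu/n^2$;
- (f) is clean with probability at least $\frac{N\mu}{nY}\left(1-\frac{2Y^2}{n}\right)$.

*Proof.* An edge is empty with probability $p_0=W^{-N/n}$. Let $Z=(Wp_0)^\ell$, so that $1/Y\le Z\le Y$.

There are $W^{\ell-1}$ paths. The expected number of empty paths is $Z/W$, and the expected number owned by a given participant is $hZ/W=Z\mu/n$. This gives (b) and (c). Since $hn\ge1$ and $N/n\le Y$, we have $1+hN\le2Yhn$, which gives (a).

Now condition on the occupants of the edges of one path. Any other light path contains a segment of load at most 1 that joins two vertices of the given path and uses none of its edges. There are at most $\ell^2$ choices of endpoints. For endpoints at distance $d$ there are at most $W^{d-1}$ segments, and each has load at most 1 with probability at most $p_0^d(1+hN)$. As $(Wp_0)^d\le Y$, a second light path exists with conditional probability at most

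$$\frac{\ell^2Y(1+hN)}{W}\le\frac{2Y^2}{n}.$$

Multiplying this by the expected counts behind (a) and (b) gives (d) and (e). For (f), sum over all paths the probabilities of the disjoint events that the path is owned and is the only light path. □

### C. The Protocol and Its Guarantees

Let $A$ be an algorithm on $m$ records, with encoders $\mathrm{Enc}_1,\dots,\mathrm{Enc}_m$ from Fact 3. We use $J=\lceil C\mu^{-m}\rceil$ independent *instances*, each consisting of $m$ copies of the graph. The constant $C$ is chosen below.

An instance has one slot for each tuple $(e_1,\dots,e_m)$, where $e_j$ is an edge of its $j$th graph. The slot is open if, for every $j$, the edge $e_j$ has load at most 1 and lies on a path whose other edges are empty. Reachability in a layered graph has a polynomial-size monotone circuit, so Lemma 4 applies.

**Algorithm 1:** Sampling From a Random Population.

1. Each participant occupies each edge of each graph independently with probability $\gamma$.
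2. For each slot $(e_1,\dots,e_m)$, it sums fresh encodings $\mathrm{Enc}_j$ of its record over those $j$ for which it occupies $e_j$.
3. It submits these values by Lemma 4.
4. The server takes the first instance whose $m$ graphs are all clean, and decodes its open slot. If there is none, it reports failure.

An instance with $m$ clean graphs has exactly one open slot, formed by the occupied edges of its light paths. That slot contains one encoding for each $j$.

*Theorem 4.* Assume one-way functions, and let the population be regular. Fix constants $m\ge2$ and $\beta>0$, and let $A$ be an efficient $\epsilon$-differentially private algorithm on $m$ records. For a suitable constant $C$, Algorithm 1 is an efficient anonymous one-round protocol, without setup or dummies, that is $(\epsilon,O(\sigma/n^2))$-private. Its output is within statistical distance $\beta+o(1)$ of $A$ applied to the records of $m$ independent uniform participants.

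*Proof.* There are at most $J(\ell W^2)^m$ slots, which is polynomial, so the protocol is efficient.

*Accuracy.* Choose $c$ with $\Pr[|N-n|>c\sigma]\le\beta/2$. For all other $N$ and large $n$, Lemma 5(f) shows that a graph is clean with probability at least $e^{-c}\mu/2$. Failure then has probability at most $\exp(-C(e^{-c}/2)^m)$, which is at most $\beta/2$ for large $C$. Given all the loads, the $m$ owners in the chosen instance are independent uniform participants. Fact 3 gives the claimed output.

*Privacy.* Fix a participant $i$. Say that $i$ is *involved* in an instance if all its graphs have light paths and $i$ owns one of these paths. User $i$ contributes an encoding to an open slot only in instances where it is involved. Call $i$ *safe* if it is involved in no instance, or in exactly one instance, whose graphs are all clean and where $i$ owns exactly one path.

Fix occupancies for which $i$ is safe. At most one open slot depends on the record of $i$, and its sum is independent of the other sums. By Fact 3, this sum can be simulated from the output of $A$ on an input in which that record occurs once. By Lemma 4, the inequality of Definition 1 then holds for these occupancies with $\delta=0$. Occupancies do not depend on the records, so it remains to bound the probability that $i$ is unsafe.

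Condition on the participants, and let $O_Y$ hide a constant times a constant power of $Y$. The graphs are independent, and $J\mu^m=O(1)$. If $i$ is unsafe, one of four events occurs.

1. It is involved in two instances. By (a) and (b), this has probability $(J\cdot O_Y(\mu^m/n))^2=O_Y(n^{-2})$.
2. It is involved in an instance and owns paths in two of its graphs. By (a) and (b), this has probability $O_Y(n^{-2})$.
3. It is involved in an instance where some graph has two light paths. By (a), (b), (d) and (e), this has probability $O_Y(n^{-2})$.
4. It is involved in an instance through one graph, and another graph of that instance has an empty path. By (a), (b) and (c), this has probability $O_Y(\sigma/n^2)$.

Conditioning on $i\in M$ reweights $P_N$ by $N/\mathbb E[N]=O(Y)$. By (R1), every constant moment of $Y$ is bounded. Hence $i$ is unsafe with probability $O(\sigma/n^2)$. □

Applying Theorem 4 to the curator of Section IV-A, and combining it with Theorem 2, determines the threshold.

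*Corollary 1.* Assume SXDH, and let the population be regular. The least $\delta$ for which an efficient anonymous one-round $(1,\delta)$-private protocol attains advantage $1/2$ is $\Theta(\sigma/n^2)$. For a Poisson population it is $\Theta(n^{-3/2})$.

## VI. Dummy Strategies

Wang et al. [1] consider two ways to enlarge the population. Non-adaptive dummies are added without regard to $N$. Adaptive dummies pad the number of senders to a target $k$: the shuffler counts the participants, and runs the randomizer on a blank record $\max\{k-N,0\}$ times. In their experiments on randomized response, the adaptive method was never the better one.

For general tasks the comparison is reversed. Theorems 1–3 already allow non-adaptive dummies, while adaptive ones remove the obstruction. The only difficulty in applying Fact 3 is that anonymous senders do not know their indices, and Lemma 4 resolves it.

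*Theorem 5.* Assume one-way functions. Let $k\le n'$, and let $\beta$ be an inverse polynomial. Let $A$ be an efficient algorithm on $k$ entries, each a record or a blank, that is $(\epsilon,\delta)$-differentially private under replacement of one record by another. There is an efficient anonymous one-round protocol with the following properties.

- For every fixed set of at least $k$ senders, it is $(\epsilon,\delta)$-private.
- With exactly $k$ senders, its output is within statistical distance $\beta+\mathrm{negl}$ of $A$ applied to their entries in a uniformly random order.

With adaptive dummies and $k=n'$, both properties hold for every population.

*Proof.* Each sender picks a uniform bin among $\lceil k^2/\beta\rceil$ bins. For each bin $t$ there are three cells, occupied by the senders whose bins are below, equal to and above $t$. For $1\le j\le k$, slot $(t,j)$ is open if these three loads are at most $j-1$, $1$ and $k-j$, respectively.

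A sender $i$ in bin $t$ draws a uniform group element $\pi_i$. For each $j$, it places $\mathrm{Enc}_j(x_i)+\pi_i$ in slot $(t,j)$, where $x_i$ is its entry. It places $\pi_i$ in one further slot that is always open, and zero in all other slots. It submits these values by Lemma 4.

Suppose there are exactly $k$ senders. The three loads sum to $k$, and so do their caps. Hence $(t,j)$ is open exactly when bin $t$ has a single sender and that sender has rank $j$.

If all bins are distinct, which has probability at least $1-\beta$, the server obtains one padded encoding for each rank, together with $\sum_i\pi_i$. These values are uniform subject to determining the sum of the $k$ encodings. By Fact 3 they yield the output of $A$, and can be simulated from it. If two senders share a bin, their pads occur only in the always-open slot among the open slots, so all open sums are uniform and independent. This proves both properties for exactly $k$ senders.

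With more than $k$ senders, choose $k$ of them that include the user whose record changes. The messages of the others can be generated independently and added to the view, which preserves privacy. Finally, padding to $k=n'$ always produces exactly $k$ senders. □

Without dummies, Theorem 5 complements Theorem 3. If a participant finds $N<k$ only with negligible probability, then the single size $k$ can indeed be served.

## VII. Conclusion

Under SXDH, efficient universality of the shuffle model depends on knowing the population exactly. When participation is random and $\delta$ is negligible, a problem that a curator solves with a constant number of samples defeats every polynomial-time protocol in our model. Non-adaptive dummies and further rounds with fresh users do not help, whereas padding to a fixed count does. For anonymous one-round protocols and regular populations, the problem becomes solvable at $\delta=\Theta(\sigma/n^2)$.

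*Discussion:* The results are asymptotic. Our protocols have large polynomial costs and establish feasibility only, and Theorem 4 needs $m$ to be constant. The lower bounds do not cover computationally unbounded protocols, users with pre-distributed secret keys, or users who speak in several rounds. We do not know whether they extend to returning users who keep no state between rounds.
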